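# Selective inference for the generalized linear lasso with random design: an exact conditional law and models of linear size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the distribution of the generalized linear lasso (GLL) given the model it selects. The design is random and is not conditioned on. We first show that if the law of the design is invariant under left rotations and the solution is non-degenerate, the active coefficients are conditionally *exactly* uniform on the intersection of a sphere and an orthant. This holds in every dimension. It gives exact selective tests without sampling, in particular for Gaussian designs with unknown covariance.

We then consider Gaussian designs with known, well-conditioned covariance, a number of predictors proportional to the sample size $N$, and a fixed penalty of order $\sqrt N$. For sparse logistic regression with bounded signal strength, we prove that a debiased estimator is asymptotically a truncated Gaussian given the entire selected model and its signs. The result holds whenever at most $\kappa N$ variables are selected, for any fixed $\kappa<1/2$, and for contrasts satisfying an incoherence condition that a typical selected coordinate meets. It yields closed-form selective $p$-values. If the signal strength is bounded below, it also yields confidence intervals for the normalized coefficients. For AR(1) designs, or block-diagonal designs with bounded blocks, their typical length is $O(N^{-1/2})$.

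## 1 Introduction

In the Gaussian linear model, the lasso selects a given signed support exactly when the response lies in a polyhedron. Inference given this event then reduces to a truncated Gaussian [11]. For a generalized linear model (GLM), the selection event is curved and the response is often discrete.

Duchemin and De Castro [6] describe this curved event and calibrate their SIGLE tests by sampling from it. They regard a usable exact description of the conditional law as out of reach. They also leave open the treatment of a single coefficient when the others are unknown.

We address both questions for random designs. The idea is to move the design and keep the response fixed. The design can be transformed so that the lasso coefficients change while the response, the fitted values and the dual vector stay the same. Along these transformations the curved selection event becomes an orthant, whatever the loss.

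### 1.1 Post-selection inference for the GLL with random design

Let $\mathbf X\in\mathbb R^{N\times d}$ have rows $\mathbf x_i$ and let $Y\in\mathcal Y^N$. Let $\xi$ be a fixed $\mathcal C^3$ function with derivative $\sigma=\xi'$. We assume that $\sigma'>0$ and that $\xi(t)-yt$ is bounded below in $t$ for each $y\in\mathcal Y$. For a deterministic $\lambda>0$, the GLL is
$$\hat\vartheta\in\arg\min_{\vartheta\in\mathbb R^d}\ \sum_{i=1}^N\big\{\xi(\langle\mathbf x_i,\vartheta\rangle)-y_i\langle\mathbf x_i,\vartheta\rangle\big\}+\lambda\|\vartheta\|_1 .$$

Given $\mathbf X$, the response has a density with respect to a fixed measure, and this density depends on $\mathbf X$ only through $\mathbf X\vartheta^*$. This covers the GLM with partition function $\xi$, as well as misspecified links. *Sparse logistic regression* (SLR) is the case $\xi(t)=\log(1+e^t)$ with independent $y_i\sim\mathrm{Ber}(\sigma(\langle\mathbf x_i,\vartheta^*\rangle))$.

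The linear predictor, the residual and the dual vector are
$$\eta=\mathbf X\hat\vartheta,\qquad r=Y-\sigma(\eta),\qquad \widehat S=\mathbf X^\top r/\lambda .$$
Let $M$ be the support of $\hat\vartheta$, and put $s=|M|$, $\hat\theta=\hat\vartheta_M$ and $S=\mathrm{sign}(\hat\theta)$. Let $\mathcal O\subset\mathbb R^M$ be the open orthant with signs $S$. The KKT conditions read $\widehat S_M=S$ and $\|\widehat S\|_\infty\le1$. They imply $\lambda\|\hat\vartheta\|_1=\langle\eta,r\rangle$.

We call the problem *non-degenerate* if $\mathbf X_M$ has full column rank and $\|\widehat S_{-M}\|_\infty<1$. This holds almost surely when $\mathbf X$ has a Lebesgue density (Appendix A).

### 1.2 Which parameters, and conditionally on what?

We condition on
$$\mathcal F=\sigma\big(Y,\ \mathbf X\vartheta^*,\ \eta,\ \widehat S\big).$$
This $\sigma$-field determines $(M,S)$. A guarantee given $\mathcal F$ therefore implies the same guarantee given $(M,S)$, or given $M$ alone. Unlike [6, 11], we do not condition on the whole design.

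Suppose that the rows have covariance $\Sigma$. Write $\|\vartheta\|_\Sigma^2=\vartheta^\top\Sigma\vartheta$ and $\vartheta^\circ=\vartheta^*/\|\vartheta^*\|_\Sigma$, with $\vartheta^\circ=0$ if $\vartheta^*=0$. Our target is
$$\beta=\Sigma_{MM}^{-1}(\Sigma\vartheta^\circ)_M .$$
It is the vector of coefficients of the best linear predictor of the normalized index from the selected variables. If $M$ contains the true support, then $\beta=\vartheta^\circ_M$. We do not assume that it does.

### 1.3 Related works

- **Selective inference in GLMs.** Taylor and Tibshirani [16] and Shen, Gregory and Huang [14] linearize the likelihood and rely on classical Gaussian approximations. Perry, Panigrahi and Witten [13] randomize the selection. Classical approximations are known to fail in logistic regression when the number of fitted coefficients is proportional to $N$ [15].
- **Selective inference in proportional dimensions.** In the Gaussian linear model, Ota [12] shows that polyhedral intervals are typically of order $\sqrt N$ times longer than unadjusted ones. He also shows that this is unavoidable if coverage is required given the design, the model and the signs. This is one reason to average over the design, as is done in the model-X framework [4].
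- **Debiasing without conditioning.** Marginal normality of debiased estimators is studied in [5] for the lasso, and by Bellec [2] for single-index models with strongly convex penalties. Our adjustments $\nu,\tau,\hat\mu$ and the identities of Lemma 3 are versions of his. We derive them for the $\ell_1$ penalty with the tools of [1, 3]. Such marginal results do not describe the law given the selected model, which is an event involving all $d$ coordinates.
- **Symmetry and changes of variables.** Rotation invariance was used for unpenalized estimators in [7, 18]. Changing variables through the KKT conditions appears in [9, 19]. The conditional viewpoint is that of [8, 11].

### 1.4 Contributions and organization of the paper

1. We give the exact conditional law of the GLL for rotation-invariant designs, and deduce exact selective tests (Section 2).
2. For Gaussian designs with known covariance and $d\asymp N$, we prove a conditional truncated Gaussian limit for incoherent contrasts, on an observable event (Section 3.2).
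3. For SLR with bounded signal strength, we reduce this event to $s\le\kappa N$ with $\kappa<1/2$. This gives inference for single coefficients with all others unknown (Section 3.3).

To our knowledge, no earlier result gives valid inference for the logistic lasso conditionally on a selected model of size proportional to $N$.

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm. Lipschitz constants of functions of matrices refer to the Frobenius norm.

## 2 The exact conditional distribution

Fix a matrix $B\in\mathbb R^{d\times k}$ whose column span contains $\vartheta^*$. For a positive semidefinite $\Gamma\in\mathbb R^{d\times d}$ with $\Gamma_{MM}$ invertible, define
$$\mathcal S_\Gamma=\Big\{\theta\in\mathbb R^M:\ \theta^\top\Gamma_{MM}\theta=\hat\theta^\top\Gamma_{MM}\hat\theta,\quad(\theta-\hat\theta)^\top(\Gamma B)_M=0,\quad\langle\theta-\hat\theta,S\rangle=0\Big\}.$$
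This set is a sphere for the inner product $\Gamma_{MM}$. The word "uniform" refers to that geometry.

**Theorem 1.** *Let $N,d,\lambda$ be arbitrary, and assume one of the following.*

*(a) $O\mathbf X$ has the law of $\mathbf X$ for every orthogonal matrix $O$, the problem is almost surely non-degenerate, and $\Gamma=\mathbf X^\top\mathbf X$.*

*(b) The rows of $\mathbf X$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma$ invertible, and $\Gamma=\Sigma$.*

*On $\{M\neq\emptyset\}$, given $(Y,\mathbf XB,\eta,\widehat S,\Gamma)$ and the sphere $\mathcal S_\Gamma$, the vector $\hat\theta$ is uniform on $\mathcal S_\Gamma\cap\mathcal O$.*

Case (a) includes centered Gaussian designs with unknown covariance. In that case the sphere is already determined by the other conditioning variables.

Let $o$ be the center of the sphere, $R$ its radius, and $m$ the dimension of the affine space cut out by its linear constraints. Suppose $m\ge2$ and $R>0$. Choose a unit vector $p$ parallel to this space, as a function of the conditioning variables. Write $\hat\theta=o+R(p\cos\phi+p'\sin\phi)$, where $p'$ is a unit vector orthogonal to $p$ and $\phi\in[0,\pi]$.

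**Corollary 1.** *Given $p'$ as well, $\phi$ has density proportional to*
$$\sin^{m-2}(x)\,\mathbf 1\{o+R(p\cos x+p'\sin x)\in\mathcal O\},\qquad x\in(0,\pi).$$
*Its distribution function, evaluated at $\phi$, is an exactly uniform selective $p$-value for the hypothesis $\vartheta^*\in\mathrm{span}(B)$.*

This is Theorem 1 in polar coordinates. It covers simple nulls $\vartheta^*=\vartheta_0$ of the kind tested in [6], and it needs only a one-dimensional integral. The test uses only the position of $\hat\theta$ on the sphere, and we make no claim about its power.

## 3 Conditional limit theorems for models of linear size

### 3.1 Preliminaries

Fix $K\ge1$ and $\kappa\in(0,1/2)$, and let $N\to\infty$.

**Assumption 1.** The rows of $\mathbf X$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma$ known. The eigenvalues of $\Sigma$ and the ratios $d/N$ and $\lambda/\sqrt N$ lie in $[1/K,K]$. Moreover $\sigma'\le1$.

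With $W=\mathrm{Diag}(\sigma'(\eta))$, define
$$\nu=\mathrm{Tr}\big[W-W\mathbf X_M(\mathbf X_M^\top W\mathbf X_M)^{-1}\mathbf X_M^\top W\big],\qquad\tau=\|r\|/\nu,$$
$$\hat\vartheta^{\rm d}=\hat\vartheta+\frac\lambda\nu\Sigma^{-1}\widehat S,\qquad\mu=\langle\vartheta^\circ,\Sigma\hat\vartheta^{\rm d}\rangle,\qquad\hat\mu=\big(\|\hat\vartheta^{\rm d}\|_\Sigma^2-d\tau^2\big)_+^{1/2}.$$
All these quantities are observable, except $\mu$.

A *contrast* is a vector $e\in\mathbb R^M$ with $e^\top\Sigma_{MM}^{-1}e=1$. It may be any function of $(M,S)$ and of an independent random variable, which we then include in $\mathcal F$. Its statistic and its coherence are
$$T=e^\top\Big(\hat\theta+\frac\lambda\nu\Sigma_{MM}^{-1}S\Big),\qquad\chi=|e^\top\hat\theta|+|e^\top\beta|+\frac{|e^\top\Sigma_{MM}^{-1}S|}{\sqrt N}.$$
Define $a,b\in(0,\infty]$ by $\{x:\hat\theta+x\Sigma_{MM}^{-1}e\in\mathcal O\}=(-a\tau,b\tau)$, and set
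$$\Lambda(m,a,b)=\frac{\int_{-a}^0\exp(-mx-x^2/2)\,dx}{\int_{-a}^b\exp(-mx-x^2/2)\,dx},\qquad U(x)=\Lambda\Big(\frac{T-x}\tau,a,b\Big).$$
Thus $U(x)$ is the distribution function, evaluated at $T$, of $\mathcal N(x,\tau^2)$ truncated to $(T-a\tau,T+b\tau)$.

We say that a statistic $U$ is *conditionally uniform on* events $\mathcal A=\mathcal A_N\in\mathcal F$ if
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sup_{\alpha\in[0,1]}\big|\mathbb P(U\le\alpha\mid\mathcal F)-\alpha\big|\Big]\longrightarrow0 .$$

### 3.2 A conditional limit theorem for the GLL

For $L\ge1$, consider the observable event
$$\mathcal E_L=\big\{s\le\kappa N,\quad\|\eta\|+\|r\|\le L\sqrt N,\quad\|\hat\vartheta\|_1\ge\sqrt N/L\big\}\in\mathcal F .$$

**Theorem 2.** *Suppose that Assumption 1 holds, and fix $L$. Let $\mathcal A\subset\mathcal E_L$ be events in $\mathcal F$ such that $\chi\mathbf 1_{\mathcal A}\to0$ in probability. Then $U(\mu\,e^\top\beta)$ is conditionally uniform on $\mathcal A$. Moreover, $\hat\mu^2-\mu^2=O_{\mathbb P}(N^{-1/2})$ on $\mathcal E_L$.*

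No sparsity of $\vartheta^*$ is required. Under the hypothesis $e^\top\beta=0$ the unknown $\mu$ disappears, so $1-U(0)$ is a selective $p$-value. For example, when $\Sigma=\mathrm{Id}$, the one-sided $p$-value for a selected variable $j$ is
$$\frac{1-\Phi\big((\lambda+\nu|\hat\vartheta_j|)/\|r\|\big)}{1-\Phi(\lambda/\|r\|)},$$
where $\Phi$ is the standard normal distribution function.

The proof constructs a vector field on designs that preserves $\mathcal F$ and moves $\hat\theta$ in the direction $\Sigma_{MM}^{-1}e$, up to rescaling. We compute its Gaussian divergence exactly. A few scalar identities then show that this divergence is close to the score of a Gaussian law.

### 3.3 The case of sparse logistic regression

**Theorem 3.** *Consider SLR under Assumption 1, with $\|\vartheta^*\|_\Sigma\le K$. Let $\mathcal A\subset\{s\le\kappa N\}$ be events in $\mathcal F$.*

1. *We have $N/s=O_{\mathbb P}(1)$. If $\chi\mathbf 1_{\mathcal A}\to0$ in probability, then $U(\mu\,e^\top\beta)$ is conditionally uniform on $\mathcal A$.*
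2. *If in addition $\|\vartheta^*\|_\Sigma\ge1/K$, the same holds for $U(\hat\mu\,e^\top\beta)$. Hence, for fixed $\alpha\in(0,1)$, the interval*
$$\mathrm{CI}=\{x:\ \alpha/2\le U(\hat\mu x)\le1-\alpha/2\}$$
*satisfies $\mathbb E\big[\mathbf 1_{\mathcal A}\,|\mathbb P(e^\top\beta\in\mathrm{CI}\mid\mathcal F)-(1-\alpha)|\big]\to0$.*
3. *Let $e$ be proportional to the $j$-th coordinate vector, with $j$ drawn uniformly from $M$. Then $\chi\mathbf 1_{\mathcal A}\to0$ in probability. Suppose also that $\|\vartheta^*\|_\Sigma\ge1/K$ and that, for every set $M$, each row of $\Sigma_{MM}^{-1}$ has at most $K$ nonzero entries. Then $\mathrm{CI}$ has length $O_{\mathbb P}(N^{-1/2})$ on $\mathcal A$.*

The last condition holds for block-diagonal covariances with bounded blocks. It also holds for AR(1) covariances, because every subvector of a Gaussian Markov chain has a tridiagonal precision matrix.

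### 3.4 Discussion

The condition $s\le\kappa N$ can be checked on the data. In SLR we have $\lambda^2s\le\|\mathbf X\|^2N$. The condition therefore holds with probability tending to one once $\lambda/\sqrt N$ exceeds a constant depending on $\kappa$, $d/N$ and $\|\Sigma\|$.

The coherence condition excludes few coordinates. The proof shows that the squared coherences of the coordinate contrasts sum to $O_{\mathbb P}(1)$.

The results of Section 3 have definite limits. They require a known $\Sigma$ and a penalty chosen independently of the data. They hold in probability over the selected model, and not for every possible model. The intervals concern coefficients normalized by $\|\vartheta^*\|_\Sigma$. None of our results conditions on the whole design.

---

**Guidelines for the Appendix.** Section A proves Theorem 1. Section B establishes the scalar identities. Sections C and D prove Theorems 2 and 3.

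## A Proof of Theorem 1

**Non-degeneracy.** Suppose that $\mathbf X$ has a density. By absolute continuity we may fix $Y$. For a differentiable, strictly convex loss in $\mathbf X\vartheta$ and a continuously distributed design, the $\ell_1$-penalized solution is almost surely unique [17].

If $\mathbf X_Mu=0$, the KKT conditions give $\langle S,u\rangle=0$. Then $\hat\theta+\epsilon u$ is also a solution for small $\epsilon$, so $u=0$.

If $\hat\vartheta_j=0$, then $r$ equals the residual of the problem without column $j$. That residual does not depend on column $j$. Hence $\{\hat\vartheta_j=0,\ |\widehat S_j|=1\}$ is a null event.

**The symmetry.** Fix a value of $(M,S)$. In case (a), condition on $\Gamma$, with $\Gamma_{MM}$ invertible. When it exists, let $\tilde\theta\in\mathbb R^M$ be the unique solution of
$$\mathbf X_M^\top\big(Y-\sigma(\mathbf X_M\tilde\theta)\big)=\lambda S .$$
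Let $\tilde\eta,\tilde r,\tilde S$ be the associated predictor, residual and dual vector. Up to a null set, $(M,S)$ is selected exactly when
$$\tilde\theta\text{ exists},\qquad\|\tilde S_{-M}\|_\infty<1,\qquad\tilde\theta\in\mathcal O.\tag{A.1}$$
On this event $\hat\theta=\tilde\theta$.

Put $\Pi=\Gamma_{MM}^{-1}\Gamma_{M,\cdot}\in\mathbb R^{s\times d}$. Let $\mathbb G$ be the compact group of $\Gamma_{MM}$-orthogonal matrices $A$ that fix $\Gamma_{MM}^{-1}S$ and the columns of $\Pi B$. These matrices satisfy $A^\top S=S$, and the orbits of $\mathbb G$ are the spheres of Section 2. Define
$$\mathbf X^A=\mathbf X+\mathbf X_M(A-\mathrm{Id})\Pi .$$
Then $\mathbf X^A_M=\mathbf X_MA$ and $\mathbf X^AB=\mathbf XB$.

The matrix $\mathbf X^A$ has the law of $\mathbf X$:

- In case (b), $\mathbf X-\mathbf X_M\Pi$ is independent of $\mathbf X_M$, and $\mathbf X_MA$ has the law of $\mathbf X_M$.
- In case (a), $\mathbf X-\mathbf X_M\Pi$ is orthogonal to $\mathbf X_M$, so $\mathbf X^A$ has Gram matrix $\Gamma$. Its law is left-invariant. There is only one such law, because the orthogonal group acts transitively on matrices with a given Gram matrix.

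Consequently $(\mathbf X^A,Y)$ has the law of $(\mathbf X,Y)$.

Replacing $\mathbf X$ by $\mathbf X^A$ sends $\tilde\theta$ to $A^{-1}\tilde\theta$ and preserves $\tilde\eta$ and $\tilde r$. It also preserves $\tilde S$, since
$$(\mathbf X^A)^\top\tilde r=\mathbf X^\top\tilde r+\lambda\Pi^\top(A^\top-\mathrm{Id})S=\mathbf X^\top\tilde r .$$
Average over the Haar measure of $\mathbb G$. This shows that $\tilde\theta$ is uniform on its orbit, given the orbit and $(Y,\mathbf XB,\tilde\eta,\tilde S)$. The first two conditions in (A.1) are invariant under $\mathbb G$. The third restricts the uniform law to $\mathcal O$. ∎

## B Scalar identities

Constants $c,C>0$ depend only on $K,\kappa,L$ and $\xi$.

### B.1 Whitening and a good event

Put
$$G=\mathbf X\Sigma^{-1/2},\quad\theta=\Sigma^{1/2}\hat\vartheta,\quad w=\Sigma^{1/2}\vartheta^\circ,\quad g=G^\top r,\quad h=Gw,\quad Z=G-hw^\top .$$
The vector $w$ has norm one or is zero. The matrix $Z$ is standard Gaussian on $\{Z:Zw=0\}$ and is independent of $(h,Y)$. Derivatives and Gaussian inequalities are always taken in $Z$, with $(h,Y)$ fixed.

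A subscript $\perp$ denotes projection onto $w^\perp$. Let $P_E$ be the projection onto $E=\Sigma^{1/2}\mathbb R^M$, and let $P$ be the projection onto $r^\perp$. Set
$$\omega=\langle w,\theta\rangle,\qquad\rho=\|\theta_\perp\|,\qquad H=P_EG^\top WGP_E,\qquad V=W-WGH^+G^\top W,$$
$$\gamma=\mathrm{Tr}\big[(\mathrm{Id}-ww^\top)H^+\big],\qquad\zeta=G\theta_\perp-\gamma r,\qquad z=\theta_\perp+g_\perp/\nu ,$$
where $H^+$ is the pseudo-inverse. Then $\nu=\mathrm{Tr}\,V$, $\mu=\omega+\langle w,g\rangle/\nu$, and
$$\Sigma^{1/2}\hat\vartheta^{\rm d}=\theta+g/\nu=\mu w+z .$$

Let $\kappa'=1/2-\kappa$. Let $\mathcal G$ be the set of matrices with $\|G\|\le C_0\sqrt N$ such that
$$\|(Gu)_I\|\ge c_0\sqrt N\|u\|\quad\text{whenever }|I|\ge(1-\kappa')N\text{ and }\Sigma^{-1/2}u\text{ is }2\kappa N\text{-sparse}.$$
For $C_0$ large and $c_0$ small, $\mathbb P(G\in\mathcal G)\to1$. Indeed, for fixed $I$ and unit $u$, the event $\|(Gu)_I\|\le2c_0\sqrt N$ has probability at most $(Cc_0)^{(1-\kappa')N}$. A union bound over $I$, supports and $(c_0/C_0)$-nets gives
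$$2^{N+d}(3C_0/c_0)^{2\kappa N}(Cc_0)^{(1-\kappa')N}\le(C'c_0^{\kappa'})^N .$$

Let $\mathcal D$ be the event that $\mathcal E_L$ holds, the problem is non-degenerate, and $G$ is within operator distance $c_0\sqrt N/2$ of $\mathcal G$. Then $\mathbb P(\mathcal E_L\setminus\mathcal D)\to0$.

**Lemma 1.** *On $\mathcal D$, the quantities $\|\theta\|$, $s/N$, $\|r\|^2/N$, $\langle g,\theta\rangle/N$, $\nu/N$, $\gamma$, $N\tau^2$ and the eigenvalues of $H/N$ on $E$ lie in $[c,C]$. For fixed $(h,Y)$, the maps $\sqrt N\theta$, $r$, $\eta$ and $g/\sqrt N$ are $C$-Lipschitz in $Z$ on $\mathcal D$.*

*Proof.* The definition of $\mathcal G$ gives $\|\theta\|\le C\|\eta\|/\sqrt N\le C$. Hence $s\ge\|\hat\vartheta\|_1^2/\|\hat\vartheta\|^2\ge cN$. Next, $\langle g,\theta\rangle=\langle\eta,r\rangle=\lambda\|\hat\vartheta\|_1\ge cN$, which bounds $\|r\|$ and $\|\theta\|$ from below.

We have $|\eta_i|\le C$, and so $W_{ii}\ge c$, for all but $\kappa'N/2$ indices. This gives the bounds on $H$ and $\gamma$. Also $\nu=\sum_iW_{ii}(1-\Pi_{ii})$ for an orthogonal projection $\Pi$ of rank $s\le\kappa N$. Thus $cN\le\nu\le N$.

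Now take two points of $\mathcal D$. Mark the second with a prime and denote differences by $\Delta$. Monotonicity of the subdifferential gives $\langle\Delta g,\Delta\theta\rangle\ge0$, that is,
$$-\langle\Delta r,\Delta\eta\rangle\le\langle r',\Delta G\,\Delta\theta\rangle-\langle\Delta r,\Delta G\,\theta'\rangle\le C\|\Delta G\|\big(\sqrt N\|\Delta\theta\|+\|\Delta r\|\big).$$
The left side is at least $\|\Delta r\|^2$, since $\sigma'\le1$. It is also at least $c\|(\Delta\eta)_I\|^2$, where $I=\{i:|\eta_i|,|\eta_i'|\le C\}$ has at least $(1-\kappa')N$ elements. Finally,
$$\|(\Delta\eta)_I\|\ge c\sqrt N\|\Delta\theta\|-C\|\Delta G\| .$$
Together these give $\sqrt N\|\Delta\theta\|+\|\Delta r\|\le C\|\Delta G\|$. The claims for $\eta$ and $g$ follow. ∎

### B.2 A Gaussian lemma

We use the Gaussian Poincaré inequality and the second-order Stein inequality [3]. The latter states that, for a Lipschitz field $F$ of a standard Gaussian $Z$,
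$$\mathbb E\big(\langle F,Z\rangle-\mathrm{div}F\big)^2\le\mathbb E\|F\|_F^2+\mathbb E\|\nabla F\|_F^2.\tag{B.1}$$
The next lemma follows the method of [1]. The symbols $\mathbb E_i,\nabla_i,\mathrm{div}_i$ refer to the row $Z_i$, and $\mathsf N$ is an independent standard normal variable.

**Lemma 2.** *Let $p(Z)\in w^\perp$ and $f(Z)\in\mathbb R^N$. Suppose that $\sqrt Np$ and $f$ are $C$-Lipschitz, with norms at most $C\sqrt N$. Put $\delta_i=\langle Z_i,p\rangle-\mathrm{div}_i\,p$ and $\bar\delta_i=\langle Z_i,\mathbb E_ip\rangle$.*

1. *The variable $\langle f,\delta\rangle-\sum_i\langle p,\nabla_if_i\rangle$ has $L^2$ norm $O(\sqrt N)$.*
2. *We have $\mathbb E\|\delta-\bar\delta\|^2=O(1)$.*
3. *If $|\varphi_i'(x)|\le c_i(1+|x|)$ and $\sum_ic_i^2\le CN$, then $\sum_i\{\varphi_i(\bar\delta_i)-\mathbb E_{\mathsf N}\varphi_i(\|p\|\mathsf N)\}$ has $L^2$ norm $O(\sqrt N)$.*

*Proof.* Since $d\le KN$, we have $\|\nabla p\|_F^2\le C$ and $\|\nabla f\|_F^2\le CN$. The first claim is (B.1) with $F=fp^\top$.

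For the second, apply (B.1) in row $i$ to $p-\mathbb E_ip$, and then the Poincaré inequality. This gives $\mathbb E(\delta_i-\bar\delta_i)^2\le2\mathbb E\|\nabla_ip\|_F^2$. Sum over $i$.

For the third, let $u_i=\varphi_i(\bar\delta_i)-\mathbb E_i\varphi_i(\bar\delta_i)$, so that $\mathbb Eu_i^2\le Cc_i^2$. For $i\ne k$ we have $\mathbb Eu_iu_k=\mathbb E(u_i-\mathbb E_ku_i)(u_k-\mathbb E_iu_k)$. Therefore
$$\sum_{i\ne k}\mathbb Eu_iu_k\le\sum_{i\neq k}\mathbb E\|\nabla_ku_i\|^2\le C\sum_ic_i^2\,\mathbb E\|\nabla p\|_F^2\le CN .$$
The middle step uses Gaussian fourth moments in $Z_i$.

Finally, $\mathbb E_i\varphi_i(\bar\delta_i)=\mathbb E_{\mathsf N}\varphi_i(\|\mathbb E_ip\|\mathsf N)$. Replacing $\|\mathbb E_ip\|$ by $\|p\|$ costs at most $C\sum_ic_i\|p-\mathbb E_ip\|$. This has $L^2$ norm $O(\sqrt N)$, by the Cauchy–Schwarz and Poincaré inequalities. ∎

### B.3 The identities

We write $O_2(x)$ for a random variable bounded in absolute value by $\Xi x$, where $\mathbb E\Xi^2\le C$.

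**Lemma 3.** *There is $c_1>0$ with $\mathbb P(\mathcal D\cap\{\rho<2c_1\})\to0$. On $\mathcal D'=\mathcal D\cap\{\rho\ge c_1\}$,*
$$\langle z,\theta\rangle=s\tau^2+O_2(N^{-1/2}),\qquad\|z\|^2=d\tau^2+O_2(N^{-1/2}),\tag{B.2}$$
$$\frac{\|P\zeta\|^2}{\rho^2}=N-\frac{\rho^2}{\tau^2}+O_2(\sqrt N),\qquad\frac{\langle h,P\zeta\rangle}{\rho^2}=\frac{\langle w,g\rangle}{\nu\tau^2}+O_2(\sqrt N).\tag{B.3}$$
*Moreover, there are $\mathcal F$-measurable $\nu_0\in[cN,N]$, $\mu_0\in[-C,C]$ and $k_0\in[c,C]$ such that, on $\mathcal D'$,*
$$|\nu-\nu_0|/N+|\mu-\mu_0|+\big|\|\theta\|-k_0\big|=O_2(N^{-1/2}).\tag{B.4}$$

*Proof.* Extend the maps of Lemma 1 from $\mathcal D$ by Kirszbraun's theorem, and project onto balls to keep their norm bounds. Near a non-degenerate point the true maps are smooth. Their derivatives agree with those of the extensions almost everywhere on $\mathcal D$.

Differentiating the active KKT equation, which says that $P_Eg$ is constant, gives
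$$d\theta=H^+\big(dZ^\top r-G^\top W\,dZ\,\theta_\perp\big),\qquad dr=-V\,dZ\,\theta_\perp-WGH^+dZ^\top r,$$
together with $d\eta=dZ\,\theta_\perp+G\,d\theta$.

Take $p=\theta_\perp$ in Lemma 2. On $\mathcal D$ we have $\delta=\zeta+WGH^+\theta_\perp$, and the last term has norm $O(N^{-1/2})$. Also
$$\sum_i\langle p,\nabla_ir_i\rangle=-\nu\rho^2+O(1),\qquad\sum_i\langle p,\nabla_i\eta_i\rangle=(N-s)\rho^2+O(1).$$
The choices $f=h$, $f=r$ and $f=\eta$ yield
$$\langle\zeta,h\rangle=O_2(\sqrt N),\qquad\langle\zeta,r\rangle=-\nu\rho^2+O_2(\sqrt N),\qquad\langle\zeta,\eta\rangle=(N-s)\rho^2+O_2(\sqrt N).\tag{B.5}$$
Since $\|\zeta\|^2+N\rho^2\le CN$, parts 2 and 3 of Lemma 2, with $\varphi_i(x)=x^2$, give
$$\big|\|\zeta\|^2-N\rho^2\big|\le C\sqrt N\|\zeta-\bar\delta\|+\big|\|\bar\delta\|^2-N\rho^2\big|=O_2(\sqrt N).\tag{B.6}$$

The second identity in (B.5) can be rewritten as
$$\gamma\|r\|^2=\langle g,\theta_\perp\rangle+\nu\rho^2+O_2(\sqrt N).\tag{B.7}$$
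Its left side is at least $cN$. Its right side is at most $CN\rho+O_2(\sqrt N)$. This proves the claim about $c_1$.

We now work on $\mathcal D'$. Equations (B.5) and (B.6) give (B.3) directly. Since $\zeta=\eta-\omega h-\gamma r$, (B.5) also gives
$$\|\zeta\|^2=(N-s+\gamma\nu)\rho^2+O_2(\sqrt N).$$
Comparing with (B.6), we get $\gamma\nu=s+O_2(\sqrt N)$. Dividing (B.7) by $\nu$ then proves the first part of (B.2).

Next take $p=g_\perp/N$ and $f=r$. From $dg_\perp=dZ^\top r+Z^\top dr$ and $\mathrm{Tr}(G^\top WGH^+)=s$, we obtain
$$\sum_ir_i\,\mathrm{div}_i\,g_\perp=(d-s)\|r\|^2+O(N),\qquad\sum_i\langle g_\perp,\nabla_ir_i\rangle=-\nu\langle g,\theta_\perp\rangle+O(N).$$
Lemma 2 gives $\langle z,g_\perp\rangle/\nu=(d-s)\tau^2+O_2(N^{-1/2})$. Adding the first part of (B.2) proves the second.

It remains to prove (B.4). By Lemma 1 and the Poincaré inequality, $\omega$, $\rho$ and $\|\theta\|$ are within $O_2(N^{-1/2})$ of their means $\omega_0,\rho_0,k_0$ given $(h,Y)$ and $\mathcal D'$. Since $P\zeta=P(\eta-\omega h)$, (B.3) gives
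$$\frac{\nu^2}{N^2}=\frac{\|r\|^2\big(N\rho^2-\|P(\eta-\omega h)\|^2\big)}{N^2\rho^4}+O_2(N^{-1/2}).$$
The fraction is an $\mathcal F$-measurable, $C$-Lipschitz function of $(\omega,\rho)\in[-C,C]\times[c_1,C]$. Evaluate it at $(\omega_0,\rho_0)$ and clip the result to define $\nu_0$. Then define $\mu_0$ by clipping $\omega_0+\langle h,r\rangle/\nu_0$. ∎

## C Proof of Theorem 2

Since $\|\hat\vartheta^{\rm d}\|_\Sigma^2=\mu^2+\|z\|^2$, the claim about $\hat\mu$ follows from (B.2).

For the main claim, fix $(h,Y)$, the auxiliary random variable, and a value of $(M,S)$ with $s\le\kappa N$. Extend $\Sigma_{MM}^{-1}e$ by zero outside $M$, and let $v=\Sigma^{1/2}\Sigma_{MM}^{-1}e$. This is a fixed unit vector of $E$, and
$$\langle v,\theta\rangle=e^\top\hat\theta,\qquad\langle v,w\rangle=e^\top\beta,\qquad\langle v,g\rangle=\lambda e^\top\Sigma_{MM}^{-1}S .$$
Thus $U(\mu\,e^\top\beta)=\Lambda(m,a,b)$ with $m=\langle v,z\rangle/\tau$. On $\mathcal D$ we have $\chi\le C$ and $|m|\le C\sqrt N\chi$.

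**Step 1: a flow that preserves $\mathcal F$.** First treat $\theta\in E$ as a free variable, with $\eta=G\theta$, $r=Y-\sigma(\eta)$ and $g=G^\top r$. Let $Q$ be the projection onto $\{w,\theta\}^\perp$, and set
$$c_v=\frac{\langle g,v\rangle}{\langle g,\theta\rangle},\qquad u=v-c_v\theta,\qquad n=\frac{\theta_\perp}{\rho^2}.$$
Consider the vector field
$$\dot\theta=u,\qquad\dot Z=-(Gu)n^\top+(PGn)(Qv)^\top.\tag{C.1}$$
We have $\dot Zw=0$ and $\dot\eta=\dot Z\theta+Gu=0$. Hence $\dot r=0$. Since $\langle g,u\rangle=0$, we also have $\dot g=\dot Z^\top r=0$.

The field therefore preserves the active KKT equation. It induces a field on the open set $\mathcal U$ of those $Z$ for which the problem is non-degenerate, $(M,S)$ is selected, and $\theta$ is parallel to neither $v$ nor $w$.

**Step 2: its divergence.** Let $D$ be the divergence of the induced field with respect to the Gaussian measure.

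The change of variables $(Z,\theta)\mapsto(Z,P_Eg)$ has Jacobian $\det_EH$ in absolute value. In the new variables, the second component of the field vanishes. Divergence with respect to a measure does not depend on coordinates. Hence $D$ equals the divergence of (C.1) with respect to $\exp(-\|Z\|_F^2/2)\det_EH\,dZ\,d\theta$. It has three parts.

*The Lebesgue part.* The second term of $\dot Z$ moves only $ZQ$ and does not depend on $ZQ$, so it contributes zero. With $c_v$ held fixed, the other terms contribute $-N\langle n,u\rangle-sc_v$.

We must add the derivative of $c_v=\langle r,Gv\rangle/\langle r,\eta\rangle$ in the direction $(dZ,d\theta)=(\eta n^\top,-\theta)$. In that direction $d\eta=0$ and $d(Gv)=\langle n,v\rangle\eta$. The derivative is therefore $\langle n,v\rangle$.

*The Gaussian part.* We have $Gu\perp r$, $Qv=Qu$ and $u-Qu=\langle w,u\rangle w+\langle n,u\rangle\theta_\perp$. Hence
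$$-\langle\dot Z,Z\rangle=\langle PGn,G(u-Qu)\rangle=\langle n,u\rangle\frac{\|P\zeta\|^2}{\rho^2}+\langle w,u\rangle\frac{\langle h,P\zeta\rangle}{\rho^2}.$$

*The Jacobian part.* Since $W$ is constant along the flow, this part equals $2\,\mathrm{Tr}(H^+G^\top W\dot Z)$.

Adding the three parts gives the exact formula
$$D=-sc_v-\langle n,u\rangle\Big(N-\frac{\|P\zeta\|^2}{\rho^2}\Big)+\langle w,u\rangle\frac{\langle h,P\zeta\rangle}{\rho^2}+\langle n,v\rangle+2\,\mathrm{Tr}(H^+G^\top W\dot Z).$$

On $\mathcal D'$, the matrix $\dot Z$ has rank at most two and norm $O(\sqrt N)$. The last two terms are therefore $O(1)$. Also $|c_v|+|\langle n,u\rangle|+|\langle w,u\rangle|\le C\chi$. By (B.3),
$$D=-sc_v-\tau^{-2}\langle\theta-\mu w,u\rangle+O(1)+\chi\,O_2(\sqrt N).$$
Because $\langle g,u\rangle=0$,
$$\langle\theta-\mu w,u\rangle=\langle z,u\rangle=\langle z,v\rangle-c_v\langle z,\theta\rangle .$$
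By (B.2), the terms in $c_v$ cancel up to $\chi\,O_2(\sqrt N)$. Thus, on $\mathcal D'$,
$$\tau D=-m+O(N^{-1/2})+\chi\,O_2(1).\tag{C.2}$$

**Step 3: the conditional law along the flow.** Write
$$\theta/\|\theta\|=tv+\sqrt{1-t^2}\,\theta_0,$$
where $\theta_0$ is a unit vector orthogonal to $v$. Along the flow, $\theta_0$ is constant and $\dot t=(1-t^2)/\|\theta\|$. The sign constraints say that $t$ lies in an open interval $J$ determined by $\theta_0$. Let $\mathcal H=\mathcal F\vee\sigma(\theta_0)$.

Define the cutoffs
$$\psi=\Big(1-\frac{2\,\mathrm{dist}(G,\mathcal G)}{c_0\sqrt N}\Big)_+\min\{1,(\rho/c_1-1)_+\}\,\min\{1,(2-4|t|)_+\},\qquad\tilde\psi=\frac{\psi\|\theta\|}{1-t^2},$$
where the distance is in operator norm. On $\mathcal E_L$, the function $\psi$ vanishes outside $\mathcal D'$, and $|\dot{\tilde\psi}|\le C$. Since $|t|\le C\chi$ on $\mathcal D$, Lemma 3 gives $\mathbb E[\mathbf 1_{\mathcal A}(1-\psi)]\to0$.

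Let $\varphi(t,\theta_0,\eta,\widehat S_{-M})$ be smooth, with compact support in the region where the sign and dual inequalities are strict. Then $\tilde\psi\varphi$ is Lipschitz and has compact support in $\mathcal U$. Integration by parts gives
$$\mathbb E[\psi\,\partial_t\varphi]=-\mathbb E\big[\varphi\,(\tilde\psi D+\dot{\tilde\psi})\big].$$
Use a countable dense family of such test functions. Almost surely on $\mathcal E_L$, the measure $\mathbb E[\psi;\,t\in dx\mid\mathcal H]$ then has a density $f$ of bounded variation on $J$, with
$$df=\mathbb E\big[\tilde\psi D+\dot{\tilde\psi};\,t\in dx\mid\mathcal H\big].\tag{C.3}$$

Put $\tau_0=\|r\|/\nu_0$ and $\ell=\tau_0/k_0$, and define
$$m_0(x)=\frac{k_0x+\langle v,g\rangle/\nu_0-\mu_0\langle v,w\rangle}{\tau_0}.$$
Let $q$ be the probability density on $J$ proportional to $\exp(-m_0^2/2)$. It is $\mathcal H$-measurable. Let $F_q$ be its distribution function.

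By (B.4), on $\mathcal D'$,
$$m-m_0(t)=\chi\,O_2(1).\tag{C.4}$$
Moreover, where $\psi>0$ on $\mathcal E_L$, the ratio $\ell\tilde\psi/(\tau\psi)$ is bounded and equals $1+O(\chi^2)+O_2(N^{-1/2})$. Combine this with (C.2) and $|m|\le C\sqrt N\chi$. We obtain, almost surely on $\mathcal E_L$,
$$\frac{\big|\ell(\tilde\psi D+\dot{\tilde\psi})+\psi\,m_0(t)\big|}{1+|m_0(t)|}\le C\,\mathbf 1_{\mathcal D'}\big(N^{-1/2}+\chi^2+\chi\,\Xi\big),\qquad\mathbb E\Xi^2\le C.\tag{C.5}$$

Apply the Mills ratio bound on the side away from the Gaussian mean. It gives $F_q(1-F_q)\le C\ell q/(1+|m_0|)$. Since $\ell q\,d(f/q)=\ell\,df+m_0f\,dx$, it follows that
$$\Big\|f-q\int f\Big\|_1\le2\int F_q(1-F_q)\,|d(f/q)|\le C\int\frac{|\ell\,df+m_0f\,dx|}{1+|m_0|}.$$

Insert (C.3) and (C.5), multiply by $\mathbf 1_{\mathcal A}$, and average over everything that was fixed. The right side tends to zero, because $\chi\mathbf 1_{\mathcal A\cap\mathcal D}\to0$ in $L^2$. So on $\mathcal A$, the expected total variation distance between the law of $t$ given $\mathcal H$ and $q$ tends to zero. In particular, $F_q(t)$ is conditionally uniform on $\mathcal A$.

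**Step 4: return to the statistic $U$.** We use the following deterministic fact.

**Lemma 4.** *Let $F_N$ be increasing, with $F_N(0)=0$ and $F_N'\to1$ locally uniformly. Suppose $m_N-m_N'\to0$. Then, for any $a_N,b_N\in(0,\infty]$,*
$$\Lambda(m_N,a_N,b_N)-\Lambda\big(m_N',-F_N(-a_N),F_N(b_N)\big)\to0 .$$

*Proof.* By symmetry we may assume $m_N\ge0$. Rescale the integration variable by $k=1+m_N$. Pass to a subsequence along which $1/k$, $ka_N$ and $kb_N$ converge in $[0,\infty]$. The rescaled endpoints of the second triple have the same limits.

For the two triples, the integrals to the right of zero converge to a common finite limit, by dominated convergence. The integrals to the left converge to a common limit in $[0,\infty]$. This follows from Fatou's lemma if $k\to\infty$ and $ka_N\to\infty$, and from dominated convergence otherwise.

The claim follows unless both limits are zero. In that case the integrands tend uniformly to one, and both values of $\Lambda$ equal $a_N/(a_N+b_N)+o(1)$. ∎

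Now let
$$F(x)=\frac1\ell\Big(\frac{\langle v,\theta+x\tau v\rangle}{\|\theta+x\tau v\|}-t\Big).$$
This function is increasing, and $F_q(t)=\Lambda(m_0(t),-F(-a),F(b))$. On $\mathcal A$, the bounds (B.4) and $|t|\le C\chi$ show that $F'\to1$ locally uniformly, in probability. By (C.4), $m-m_0(t)\to0$ in probability.

Apply Lemma 4 along almost surely convergent subsequences. It gives $\Lambda(m,a,b)-F_q(t)\to0$ in probability on $\mathcal A$. Conditional uniformity is preserved by such a perturbation. ∎

## D Proof of Theorem 3

### D.1 Proof of the first claim

We show that $\|\hat\vartheta\|=O_{\mathbb P}(1)$ and $\sqrt N/\|\hat\vartheta\|_1=O_{\mathbb P}(1)$. These bounds give $N/s=O_{\mathbb P}(1)$. Since $\|r\|\le\sqrt N$, they also give
$$\lim_{L\to\infty}\limsup_N\mathbb P\big(\{s\le\kappa N\}\setminus\mathcal E_L\big)=0.\tag{D.1}$$
The claim then follows by applying Theorem 2 to $\mathcal A\cap\mathcal E_L$.

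**The upper bound.** Put $\varepsilon_i=2y_i-1$. Comparing the objective with its value at zero gives
$$\|\hat\vartheta\|_1\le K\sqrt N,\qquad\sum_i(-\varepsilon_i\langle\mathbf x_i,\hat\vartheta\rangle)_+\le N .$$
Let $\mathcal T_R=\{\vartheta:\|\vartheta\|=1,\ \|\vartheta\|_1\le K\sqrt N/R\}$. If $\|\hat\vartheta\|\ge R$, then some $\vartheta\in\mathcal T_R$ satisfies $\sum_i(-\varepsilon_i\langle\mathbf x_i,\vartheta\rangle)_+\le N/R$.

For a fixed unit vector $\vartheta$, each term of this sum has mean at least
$$\mathbb E\big[\sigma(-|\langle\mathbf x_1,\vartheta^*\rangle|)\,|\langle\mathbf x_1,\vartheta\rangle|\big]\ge c .$$
By symmetrization and contraction [10], the expected uniform deviation of the sum over $\mathcal T_R$ is at most
$$4\sqrt N\,\mathbb E\sup_{\mathcal T_R}|\langle\mathbf x_1,\vartheta\rangle|\le CN\big(R^{-1/2}+\exp(-cR)\big).$$
The last bound comes from splitting the coordinates of $\mathbf x_1$ at level $\sqrt R$. Markov's inequality now gives $\|\hat\vartheta\|=O_{\mathbb P}(1)$.

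**The lower bound.** Fix $R$. In this paragraph constants may depend on $R$, but not on $\epsilon$. Suppose that $\|\hat\vartheta\|\le R$, $\|\hat\vartheta\|_1\le\epsilon\sqrt N$ and $\|\mathbf X\|\le C\sqrt N$.

At most $\epsilon N$ coordinates of $\hat\vartheta$ exceed $N^{-1/2}$ in absolute value. The remaining coordinates have Euclidean norm at most $\sqrt\epsilon$. So $\hat\vartheta$ is within $2\sqrt\epsilon$ of a point $\vartheta'$ in a deterministic subset of the ball of radius $R$, of cardinality at most $\exp(CN\epsilon\log(1/\epsilon))$.

The vector $r'=Y-\sigma(\mathbf X\vartheta')$ then satisfies
$$\|r'\|\ge c\sqrt N,\qquad\mathrm{dist}\big(\mathbf X^\top r',[-\lambda,\lambda]^d\big)\le C\sqrt\epsilon\,N.\tag{D.2}$$

Fix $\vartheta'$ and condition on $(\mathbf X\vartheta',\mathbf X\vartheta^*,Y)$, with $\|r'\|\ge c\sqrt N$. Then $\mathbf X^\top r'$ is Gaussian with covariance $\|r'\|^2\Sigma'$, where $0\preceq\Sigma-\Sigma'\preceq\Sigma$ and $\Sigma-\Sigma'$ has rank at most two. All but $O(1)$ of its coordinates therefore have variance at least $cN$.

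The distance to the cube is convex and even, so centering the Gaussian vector can only lower its mean. By the Cauchy–Schwarz inequality, that mean is at least $d^{-1/2}\cdot cd\sqrt N\ge cN$. For small $\epsilon$, Gaussian concentration bounds the probability of (D.2) by $\exp(-cN)$. A union bound over $\vartheta'$ completes the proof.

### D.2 Proof of the second claim

By (D.1) we may work on $\mathcal D'$ for a fixed $L$. It suffices to prove $\mu\ge c-o_{\mathbb P}(1)$. Indeed, Theorem 2 then gives $\hat\mu-\mu=O_{\mathbb P}(N^{-1/2})$. Hence $(\hat\mu-\mu)e^\top\beta/\tau\to0$ in probability on $\mathcal A$, and Lemma 4 applies with $F_N(x)=x$.

Let $R_\gamma(y,x)$ be the unique solution $R$ of $R=y-\sigma(x+\gamma R)$. It is bounded by one and is $1$-Lipschitz in each of $x$ and $\gamma\ge0$. Subtracting the equations for $y=1$ and $y=0$ gives
$$R_\gamma(1,x)-R_\gamma(0,x)\ge\frac1{1+\gamma}.$$
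Since $\eta=\omega h+\zeta+\gamma r$, we have $r_i=R_\gamma(y_i,\omega h_i+\zeta_i)$.

Apply parts 2 and 3 of Lemma 2, with $p=\theta_\perp$, to the functions
$$\varphi_i(x)=h_iR_\gamma(y_i,\omega h_i+x)\qquad\text{and}\qquad\varphi_i(x)=xR_\gamma(y_i,\omega h_i+x).$$
Then apply the law of large numbers to the i.i.d. pairs $(h_i,y_i)$. We do both on finite grids of the bounded parameters $(\omega,\gamma,\rho)$, and extend by Lipschitz continuity.

To state the result, let $a_*=\|\vartheta^*\|_\Sigma$. Let $\mathsf h\sim\mathcal N(0,1)$ and $\mathsf y\mid\mathsf h\sim\mathrm{Ber}(\sigma(a_*\mathsf h))$, independently of $\mathsf N$. Let $\mathsf E$ average over $(\mathsf h,\mathsf y,\mathsf N)$, with $R_\gamma$ evaluated at $(\mathsf y,\omega\mathsf h+\rho\mathsf N)$. We obtain
$$\frac{\langle h,r\rangle}N=\mathsf E[\mathsf hR_\gamma]+o_{\mathbb P}(1),\qquad\frac{\langle\zeta,r\rangle}N=\rho^2\,\mathsf E[\partial_xR_\gamma]+o_{\mathbb P}(1).$$

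By (B.5), the second relation says that $\nu/N=-\mathsf E[\partial_xR_\gamma]+o_{\mathbb P}(1)$. Integrating by parts in $\mathsf h$ in the first relation gives
$$\frac{\mu\nu}N=\frac{\omega\nu+\langle h,r\rangle}N=a_*\,\mathsf E\big[\sigma'(a_*\mathsf h)\{R_\gamma(1,\cdot)-R_\gamma(0,\cdot)\}\big]+o_{\mathbb P}(1).$$
The main term is at least $a_*\mathsf E[\sigma'(a_*\mathsf h)]/(1+\gamma)\ge c$. Since $\nu\le N$, the claim follows.

### D.3 Proof of the third claim

Again we work on $\mathcal D'$. The coherences $\chi_j$ of the coordinate contrasts satisfy
$$\sum_{j\in M}\chi_j^2\le C\big(\|\hat\theta\|^2+\|\beta\|^2+\|\Sigma_{MM}^{-1}S\|^2/N\big)\le C .$$
Since $s\ge cN$, we get $\chi\to0$ in probability for a uniformly drawn $j$.

To bound the length, we first show that few active coefficients are much smaller than $N^{-1/2}$. Draw $k$ uniformly from $M$ and use the contrast $e=S_k\Sigma_{M,k}/\sqrt{\Sigma_{kk}}$. Its coherence tends to zero by the same argument. For this contrast,
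$$a=\sqrt{\Sigma_{kk}}\,|\hat\theta_k|/\tau,\qquad b=\infty .$$
The corresponding values of $m$ satisfy $\sum_km_k^2\le C\|z\|^2/\tau^2\le CN$, so $m=O_{\mathbb P}(1)$.

As $a\to0$, $\Lambda(m,a,\infty)$ tends to zero locally uniformly in $m$. By Theorem 2, this statistic is asymptotically uniform. Hence $1/a=O_{\mathbb P}(1)$, which means that
$$\lim_{\epsilon\to0}\limsup_N\frac1N\,\mathbb E\Big[\mathbf 1_{\mathcal D'}\,\#\{k\in M:|\hat\theta_k|\le\epsilon N^{-1/2}\}\Big]=0 .$$

Each such $k$ lies in the support of at most $K$ columns of $\Sigma_{MM}^{-1}$. For every other column $j$, the coordinate contrast satisfies $\min(a,b)\ge c\epsilon$.

Under that bound, $\Lambda(m,a,b)$ tends to $1$ as $m\to\infty$ and to $0$ as $m\to-\infty$, uniformly in $a$ and $b$. So $\hat\mu\cdot\mathrm{CI}\subset[T-C_{\epsilon,\alpha}\tau,\ T+C_{\epsilon,\alpha}\tau]$. Since $\tau\le CN^{-1/2}$ and $\hat\mu\ge c-o_{\mathbb P}(1)$, the length of $\mathrm{CI}$ is $O_{\mathbb P}(N^{-1/2})$. ∎
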